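\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{Corollary}{Corollary}[section]
\newtheorem{Assumption}{Assumption}[section]
\newtheorem{Definition}{Definition}[section]
\newcommand{\e}{\mathbf{e}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\allowdisplaybreaks

\begin{document}

\title{A freezing transition in PAC-Bayesian learning of stochastic LTI systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
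We show that PAC-Bayesian learning of stochastic LTI systems has a sharp phase transition in the tuning parameter $\lambda$, and we compute the critical value for all state, input and output dimensions. Below this value, a model drawn from the Gibbs posterior has excess generalization error $O(1/N)$ and $H_\infty$ error $O(N^{-1/2})$, although neither identifiability nor a stability margin is imposed. Above it, every pair of superfluous poles moves to within $N^{-1+o(1)}$ of the unit circle, the rate $1/N$ is lost, and the $H_\infty$ error has no polynomial rate at all. We also find the critical values for regularized prediction error minimization and for order selection. The three values are different.
\end{abstract}

\section{Introduction}
This paper determines how the two tuning parameters of PAC-Bayesian system identification, the prior $\pi$ and the constant $\lambda$, affect the model which is learned. The systems considered are Gaussian linear time-invariant (LTI) state-space systems, with or without inputs, observed along one trajectory of length $N$.

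In prediction error identification \cite{Ljung}, a model is a stable filter which predicts the next output from past data. Its \emph{generalization error} $\cL$ is the steady-state mean square prediction error, and its \emph{empirical loss} $\hat\cL_N$ is the average squared error on the data. Eringis et al.\ \cite{Source} brought PAC-Bayesian inequalities to this problem. Such an inequality is minimized by the \emph{Gibbs posterior}, whose density is proportional to $\pi e^{-\lambda\hat\cL_N}$. One obtains an algorithm by drawing a model from this density, or by taking its mode. The latter is the prediction error method with a regularization term. The questions of how $\pi$ and $\lambda$ influence these algorithms, and of how the algorithms compare with existing ones, were left open in \cite{Source}.

We answer these questions when the order is not known and the poles of the predictor may lie anywhere in the open unit disc. Suppose that there are $p$ outputs, that the optimal predictor has order $r$, and that the models have order $n\ge r+2$. Let $\sigma^2$ be the largest eigenvalue of the innovation covariance, and let the prior density vanish with exponent $\alpha\ge0$ when a pole approaches the unit circle. A uniform prior has $\alpha=0$. Write
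\begin{equation}\label{eq:beta}
 \lambda=\frac{\beta N}{2\sigma^2},\qquad \beta_c=p+2+2\alpha .
\end{equation}
The results are as follows.
\begin{enumerate}
\item If $\beta<\beta_c$, a draw from the Gibbs posterior has excess generalization error $O(1/N)$ and $H_\infty$ error $O(N^{-1/2})$, and its poles stay away from the unit circle.
\item If $\beta>\beta_c$, the posterior \emph{freezes}. A draw has $\lfloor (n-r)/2\rfloor$ pairs of poles within $N^{-1+o(1)}$ of the unit circle, its excess error is not $O(1/N)$, and its $H_\infty$ error is at least $N^{-o(1)}$.
\item The mode undergoes the same transition already at $\beta=2\alpha$. Hence for $2\alpha<\beta<\beta_c$ sampling attains the parametric rates, while maximizing the same density does not.
\item Choosing the order by minimizing the PAC-Bayesian objective is consistent if $\beta<\beta_c+p$, and inconsistent if $\beta>\beta_c+p$.
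\end{enumerate}

Informally, a spare pair of poles at distance $\gamma$ from the unit circle can be placed at about $1/\gamma$ distinguishable frequencies. At the best of them it fits the noise well enough to multiply the Gibbs weight by $\gamma^{-\beta}$. The prior charges $\gamma^2$ for the location of the pair, $\gamma^p$ for its amplitude and $\gamma^{2\alpha}$ for the decay of the density. The two effects balance at $\beta_c$. Most of the work consists of showing that no other configuration does better. This includes clusters of poles, poles which collide with true ones, and poles whose memory exceeds $N$.

The bound of \cite{Source} does not tend to zero. Convergent bounds for systems with inputs were obtained in \cite{Inputs,Renyi,SubGauss}. The most recent one \cite{SubGauss} is of order $N^{-1/2}$ up to logarithms and assumes a common stability margin for all predictors, as does the analysis of prediction error minimization in \cite{Param}. The rate $1/N$ for that method is proved in \cite{Stamouli} under an identifiability condition. These are finite-sample upper bounds which allow non-Gaussian noise. Our results are asymptotic and assume Gaussian data, but they identify both sides of the threshold.

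The literature on tempered posteriors, e.g.\ \cite{Zhang,Grunwald}, is mainly concerned with lowering $\beta$, in particular to cope with misspecification. Here the model is well specified. Singular learning theory \cite{Watanabe} covers non-identifiable models, and it was applied to linear dynamical systems in \cite{Naito}. It assumes analyticity on a compact parameter set, and the coefficient of $\ln N$ in the free energy is then independent of $\beta$. We show that this conclusion fails on the set of all stable predictors. It is classical that the likelihood of an overfitted ARMA model behaves irregularly near the unit circle \cite{Hannan}, and that the maximum of the periodogram grows like $\ln N$ \cite{An}. The competition described above is that of the random energy model \cite{Derrida}, from which we borrow the word freezing. To our knowledge, the transition itself and its critical values have not been identified before for system identification.

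Section \ref{sect:setting} sets up the learning problem. Section \ref{sect:main} contains the main theorem, its proof and its consequences. Section \ref{sect:example} works out an example, and Section \ref{sect:concl} lists what remains open. The lemmas are proved in the appendix.

\section{PAC-Bayesian learning of linear predictors}
\label{sect:setting}
We write $|\cdot|$ for the Euclidean and Frobenius norms. For a filter $G(z)=\sum_{j\ge1}G_jz^{-j}$ we put $\|G\|_2^2=\sum_j|G_j|^2$ and $\|G\|_\infty=\sup_{|z|=1}|G(z)|$. A matrix is \emph{stable} if its eigenvalues lie in the open unit disc. Throughout, $N$ is sufficiently large. The constants implicit in $\lesssim$ and $\asymp$, and those denoted by $c>0$, may depend on the system, the prior and any fixed auxiliary parameters. They do not depend on $N$ or on the model considered. The symbols $O_P$ and $o_P$ have their usual meaning.

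\subsection{The learning problem}
Let $\w(t)\in\reals^m$, $t\in\mathbb Z$, be the observed process. Its first $p\ge1$ coordinates form the output $\y(t)$, and the others are inputs. The autonomous case of \cite{Source} is $m=p$.

\begin{Assumption}\label{ass:data}
The process $\w$ is zero mean, stationary and Gaussian. Its spectral density is rational, bounded and positive definite on the unit circle.
\end{Assumption}

That is, $\w$ is a coercive output of a stochastic LTI system. It follows that
\[
 \y(t)=\sum_{j\ge1}G_{0,j}\w(t-j)+\e(t),
\]
where the Kalman predictor $G_0$ is stable and rational, and $\e$ is Gaussian white noise with $\e(t)$ independent of $\{\w(s)\}_{s<t}$. Let $\sigma^2$ be the largest eigenvalue of $\bE[\e(t)\e(t)^T]$. Let $r\ge0$ be the McMillan degree of $G_0$, and fix a minimal realization $\theta_0=(F_0,K_0,C_0)$ of it.

\begin{Definition}[Model]
A model of order $n$ is a triple $\theta=(F,K,C)\in\reals^{n\times n}\times\reals^{n\times m}\times\reals^{p\times n}$ with $F$ stable. Its transfer function is $G_\theta(z)=C(zI-F)^{-1}K$, and we put $\Delta_\theta=G_\theta-G_0$. Its \emph{poles} are the eigenvalues $a_1,\dots,a_n$ of $F$, and their \emph{margins} are $\mu_i=1-|a_i|$.
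\end{Definition}

Models need not be minimal. We write $\theta\oplus\theta'$ for the parallel connection, which has a block diagonal state matrix and transfer function $G_\theta+G_{\theta'}$.

\begin{Definition}[Generalization error and empirical loss]
\begin{align*}
 \cL(\theta)&=\bE\Big|\y(t)-\sum_{j\ge1}G_{\theta,j}\w(t-j)\Big|^2,\\
 \hat\cL_N(\theta)&=\frac1N\sum_{t=1}^N\Big|\y(t)-\sum_{j=1}^tG_{\theta,j}\w(t-j)\Big|^2 .
\end{align*}
\end{Definition}

The least generalization error is $\cL_*=\cL(\theta_0)$, and Assumption \ref{ass:data} gives
\begin{equation}\label{eq:excess}
 \cL(\theta)-\cL_*\asymp\|\Delta_\theta\|_2^2 .
\end{equation}

\subsection{PAC-Bayesian framework}
Fix $n\ge r$. The number of superfluous pairs of states is
\[
 k=\lfloor (n-r)/2\rfloor .
\]

\begin{Assumption}\label{ass:prior}
The prior on models of order $n$ has Lebesgue density $\pi(\theta)=\varphi(\theta)\prod_{i=1}^n\mu_i^\alpha$, where $\alpha\ge0$. The function $\varphi$ is bounded and vanishes for $|\theta|>R$. It is bounded away from zero on a neighborhood of the compact set of triples $\theta_0\oplus(F',0,0)$ with $F'$ of operator norm at most one.
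\end{Assumption}

For instance, the uniform distribution on the stable part of a large ball satisfies this with $\alpha=0$.

In a PAC-Bayesian inequality \cite{Alquier,Source}, the part of the bound which depends on the posterior $\rho$ is $E_{\theta\sim\rho}\hat\cL_N(\theta)+\lambda^{-1}KL(\rho\|\pi)$. Fix $\beta>0$, let $\lambda$ be as in \eqref{eq:beta}, and put $b=\lambda/N=\beta/(2\sigma^2)$ and
\begin{align*}
 H(\theta)&=N\big(\hat\cL_N(\theta)-\hat\cL_N(\theta_0)\big),\\
 Z_N=Z_N(b)&=\int e^{-bH(\theta)}\pi(\theta)\,d\theta .
\end{align*}
The minimizer is the Gibbs posterior $\hat\rho=e^{-bH}\pi/Z_N$, and the minimum is
\begin{equation}\label{eq:objective}
 \hat\cL_N(\theta_0)-\lambda^{-1}\ln Z_N .
\end{equation}
We denote by $\theta_N$ a draw from $\hat\rho$. Statements about $\theta_N$ refer to the joint law of the data and the draw.

\section{Freezing of the Gibbs posterior for stochastic LTI systems}
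\label{sect:main}
We divide the models into cells according to their poles. We then bound separately the prior mass of a cell and the extent to which its models can fit the noise.

The data do not see lags beyond $N$, so we use the damped norm $\|\cdot\|_N$ and a factor $\Xi$ which measures the unseen memory:
\begin{align*}
 \|\Delta\|_N^2&=N\sum_{j\ge1}(1-1/N)^{2(j-1)}|\Delta_j|^2\le N\|\Delta\|_2^2,\\
 \Xi&=\prod_i\Big(1+\frac1{N\mu_i}\Big).
\end{align*}

\begin{lemma}\label{lem:norms}
Fix $d$ and $0<\tau\le1$. If $\Delta$ has a stable realization of dimension $d$ with margins $\mu_i$, then
\begin{gather*}
 \|\Delta\|_N^2\asymp N\sum_{j\le\tau N}|\Delta_j|^2,\qquad
 \sqrt N\|\Delta\|_2\lesssim\Xi\|\Delta\|_N,\\
 \sqrt N\|\Delta\|_\infty\lesssim\|\Delta\|_N\prod_i\mu_i^{-1},\qquad
 |\Delta_j|\lesssim\|\Delta\|_\infty/j .
\end{gather*}
\end{lemma}
When the lemma is applied to $\Delta_\theta$, the poles of $G_0$ only affect the constants.

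Let $l_N=\lceil\log_2N\rceil$. Cut the open unit disc into the rings $2^{-l-1}<1-|a|\le2^{-l}$ for $0\le l<l_N$, and the ring $0<1-|a|\le2^{-l}$ for $l=l_N$. Cut the $l$th ring into two real intervals, $2^l$ equal sectors in the open upper half plane, and their mirror images. We call these pieces \emph{boxes} of \emph{depth} $\gamma=2^{-l}$. A box has diameter $O(\gamma)$, and $\gamma\asymp1-|a|+1/N$ for its points $a$.

\begin{Definition}[Cell]
A cell $\cC$ is the set of models with $|\theta|\le R$ and with a prescribed number of poles in each box. If $\gamma_1,\dots,\gamma_n$ are the depths of the poles, we put $g=g(\cC)=\prod_i\gamma_i^{1/2}$. A cell is \emph{regular} if at most $n-r$ poles have depth less than $\gamma_0$, where $2\gamma_0$ is the least margin of $\theta_0$ (or $1$, if $r=0$). It is \emph{$\eps$-frozen} if $k$ pairs of non-real poles have depth at most $N^{-1+\eps}$.
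\end{Definition}

The state matrix of any realization of $G_0$ has the $r$ poles of $\theta_0$ among its eigenvalues. Hence the first $n+r$ coefficients of $\Delta_\theta$ do not all vanish if more than $n-r$ eigenvalues of $F$ have modulus at least $1-\gamma_0$. By compactness,
\begin{equation}\label{eq:irregular}
 \|\Delta_\theta\|_N\gtrsim\sqrt N\quad\text{on irregular cells.}
\end{equation}

There are $N^{O(1)}$ cells. Once it is specified how many poles are real and what all the depths are, there are at most a constant times $\prod\gamma^{-1}$ cells, with one factor for each conjugate pair. There are $O(\ln^nN)$ such specifications. A pair contributes the factor $\gamma$ to $g$, and a regular cell has at most $k$ pairs of depth less than $\gamma_0$. Summing over the dyadic depths, we obtain
\begin{equation}\label{eq:count1}
 \sum_{\cC\text{ regular}}g^u\lesssim1\quad\text{if $u>1$, or if $k=0$ and $u>0$.}
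\end{equation}
For $k\ge1$, $0\le u<1$ and $0<\eps<1$ we obtain
\begin{align}
 \sum_{\cC\text{ regular}}g^u&\le N^{k(1-u)+o(1)},\label{eq:count2}\\
 \sum_{\cC\text{ regular, not $\eps$-frozen}}g^u&\le N^{(k-\eps)(1-u)+o(1)}.\label{eq:count3}
\end{align}

Let $\ell_N=\ln N$ if $m=p$, let $\ell_N=1$ if $m>p$, and put
\[
 V_N=N^{-(np+rm)/2}\,\ell_N^{\,n-r}.
\]
This is a volume factor of the kind studied in singular learning theory. The critical value comes from the way in which this volume is distributed near the unit circle.

\begin{lemma}[Prior mass of a cell]\label{lem:mass}
For $0\le q<\alpha+\frac12$ there is $J_0$ such that, uniformly over cells,
\[
 \int_\cC\Xi^q\,(1+\|\Delta_\theta\|_N)^{-J_0}\,\pi(\theta)\,d\theta\lesssim V_N\,g(\cC)^{\beta_c}.
\]
\end{lemma}

Next, let $(\Delta\w)(t)=\sum_{j=1}^t\Delta_j\w(t-j)$. For $0<\eta<\frac12$ define
\begin{gather*}
 S(\Delta)=\sum_{t=1}^N\e(t)^T(\Delta\w)(t),\quad
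 Q(\Delta)=\sum_{t=1}^N|(\Delta\w)(t)|^2,\\
 W_\eta=2S-(1-\eta)Q,\qquad [\Delta]=|S(\Delta)|+\sqrt{Q(\Delta)} .
\end{gather*}
The map $[\cdot]$ is a seminorm. Since $(x-1)_+^2\ge(1-\eta)x^2-1/\eta$ for $x\ge0$,
\begin{equation}\label{eq:perturb}
 [\Delta-\Delta']\le1\ \Longrightarrow\ W_\eta(\Delta)\le W_{2\eta}(\Delta')+2+1/\eta .
\end{equation}
The transient $\mathbf t(t)=\sum_{j>t}G_{0,j}\w(t-j)$ decays exponentially in mean square, so $\bT=\sum_{t\ge1}|\mathbf t(t)|^2$ is integrable. Expanding the squares gives
\begin{equation}\label{eq:H}
\begin{split}
 -H(\theta)&=2S(\Delta_\theta)-Q(\Delta_\theta)+2\sum_{t=1}^N\mathbf t(t)^T(\Delta_\theta\w)(t)\\
 &\le W_\eta(\Delta_\theta)+\bT/\eta .
\end{split}
\end{equation}

\begin{lemma}[Fluctuations within a cell]\label{lem:fluct}
Let
\[
 X_\cC=\sup_{\theta\in\cC}\big\{W_\eta(\Delta_\theta)+J\ln(1+\|\Delta_\theta\|_N)\big\}.
\]
\begin{enumerate}
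\item[(i)] If $0<\kappa<1/(2\sigma^2)$ and $\eta$ is small enough, then for every $J\ge0$ we have $\bE e^{\kappa X_\cC}\lesssim1$, uniformly over cells.
\item[(ii)] For every $M$ there is $\kappa>1/(2\sigma^2)$ for which the same holds if the supremum is restricted to $\|\Delta_\theta\|_N\le M$.
\item[(iii)] With probability tending to one, $[\Delta]\le\|\Delta\|_N\ln^2N$ for all $\Delta$ with a stable realization of dimension $2n$.
\end{enumerate}
\end{lemma}

The last lemma supplies the matching lower bounds.

\begin{lemma}\label{lem:lower}
(i) $\pi\{\theta:\|\Delta_\theta\|_2\le N^{-1/2}\}\gtrsim V_N$.

(ii) Let $k\ge1$, $0<\eps<\frac14$ and $\gamma=N^{-1+\eps}$. With probability tending to one there is a set $B$ of models such that $\pi(B)\ge V_N\gamma^{k\beta_c}N^{-o(1)}$, $\pi(\theta)\gtrsim\gamma^{2k\alpha}$ on $B$, and
\[
 \frac1{\pi(B)}\int_BH(\theta)\pi(\theta)\,d\theta\le-2k\sigma^2(1-3\eps)\ln N .
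\]
\end{lemma}

The main result is the following.

\begin{Theorem}\label{thm:main}
Let Assumptions \ref{ass:data} and \ref{ass:prior} hold, and let $\lambda$ and $\beta_c$ be given by \eqref{eq:beta}. For every $\beta>0$,
\begin{equation}\label{eq:free}
 \ln Z_N=\ln V_N+k(\beta-\beta_c)_+\ln N+o_P(\ln N).
\end{equation}
\begin{enumerate}
\item[(a)] If $\beta<\beta_c$ or $k=0$, then $\ln Z_N=\ln V_N+O_P(1)$, and at $\theta=\theta_N$ the quantities
\begin{equation}\label{eq:tight}
 N(\cL-\cL_*),\quad \sqrt N\|\Delta_\theta\|_\infty,\quad \max_i\mu_i^{-1},\quad H
\end{equation}
are $O_P(1)$. If in addition $\alpha>\frac32$, then $E_{\theta\sim\hat\rho}\cL(\theta)=\cL_*+O_P(1/N)$.
\item[(b)] If $\beta>\beta_c$ and $k\ge1$, then for all $\eps,M>0$ the following hold at $\theta=\theta_N$ with probability tending to one:
\begin{gather}
 \text{$k$ conjugate pairs have margin $\le N^{-1+\eps}$},\label{eq:b1}\\
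 \cL(\theta)-\cL_*\ge M/N,\label{eq:b2}\\
 |H(\theta)+2k\sigma^2\ln N|\le\eps\ln N,\label{eq:b3}\\
 \|G_\theta-G_0\|_\infty\ge N^{-\eps}.\label{eq:b4}
\end{gather}
\end{enumerate}
\end{Theorem}

\begin{proof}[Proof of Theorem \ref{thm:main}]
\emph{Step 1: an upper bound.}
We use fractional moments, as in the theory of multiplicative cascades \cite{Kahane}. Let $\mathfrak C$ be a family of cells. Fix $0\le q<\alpha+\frac12$ and $\delta,J_1\ge0$, and put
\[
 f(\theta)=\Xi^q\,g^{-\delta}\,(1+\|\Delta_\theta\|_N)^{J_1}.
\]
Choose $J$ with $bJ\ge J_0+J_1$. By \eqref{eq:H} and Lemma \ref{lem:mass},
\[
 \int_{\bigcup\mathfrak C}fe^{-bH}\pi\lesssim e^{b\bT/\eta}\,V_N\sum_{\cC\in\mathfrak C}e^{bX_\cC}g^{\beta_c-\delta}.
\]
Let $0<s\le1$ with $s<1/\beta$. The $s$th power of the last sum is at most the sum of the $s$th powers. Since $bs<1/(2\sigma^2)$, Lemma \ref{lem:fluct}(i) and Markov's inequality give
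\begin{equation}\label{eq:master}
 \int_{\bigcup\mathfrak C}fe^{-bH}\pi
 =O_P\Big(V_N\Big(\sum_{\cC\in\mathfrak C}g^{s(\beta_c-\delta)}\Big)^{1/s}\Big).
\end{equation}
As $J_1$ can be increased at will, \eqref{eq:irregular} shows that the irregular cells contribute less than any power of $N$. We disregard them in Steps 2 and 3.

\emph{Step 2: part (a).}
We have $|H|\le2|S|+2Q+\bT$ and $\bE S^2\le\sigma^2\bE Q\lesssim\|\Delta\|_N^2$. So $\bE|H|\lesssim1$ on the set in Lemma \ref{lem:lower}(i). Jensen's inequality on this set gives, for every $\beta$,
\begin{equation}\label{eq:lower0}
 \ln Z_N\ge\ln V_N-O_P(1).
\end{equation}
If $\beta<\beta_c$, then since $\beta_c>1$ we can choose $s$ as in Step 1 and $\delta>0$ with $s(\beta_c-\delta)>1$. If $k=0$, any small $s,\delta>0$ will do. By \eqref{eq:count1} and \eqref{eq:master}, $\int fe^{-bH}\pi=O_P(V_N)$. Since $f\ge1$, this gives $\ln Z_N=\ln V_N+O_P(1)$ and $E_{\hat\rho}f=O_P(1)$.

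Take $q=\frac14$ and $J_1=2$. Then $\Xi$, $1/g$ and $\|\Delta_\theta\|_N$ are $O_P(1)$ at $\theta_N$, and hence so is $\prod_i\mu_i^{-1}\asymp\Xi g^{-2}$. Lemma \ref{lem:norms} and \eqref{eq:excess} now bound the first three quantities in \eqref{eq:tight}. For the fourth, note that
\begin{equation}\label{eq:mgf}
 E_{\hat\rho}\,e^{\pm hH}=Z_N(b\mp h)/Z_N(b),
\end{equation}
which is $O_P(1)$ for small $h>0$. If $\alpha>\frac32$, we may take $q=2$, and then $N(\cL-\cL_*)\lesssim f$ by Lemma \ref{lem:norms}.

\emph{Step 3: formula \eqref{eq:free} and \eqref{eq:b1}--\eqref{eq:b3}.}
Let $k\ge1$ and $\beta\ge\beta_c$. For $s<1/\beta$, \eqref{eq:master} and \eqref{eq:count2} give
\begin{equation}\label{eq:upper}
 Z_N=O_P\big(V_NN^{k(1/s-\beta_c)+o(1)}\big).
\end{equation}
By Lemma \ref{lem:lower}(ii) and Jensen's inequality, with probability tending to one,
\[
 Z_N\ge V_NN^{k\beta(1-3\eps)-k\beta_c(1-\eps)-o(1)} .
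\]
Letting $s\uparrow1/\beta$ and $\eps\downarrow0$ proves \eqref{eq:free}.

Now let $\beta>\beta_c$. We may assume $\eps<\frac14$. By \eqref{eq:count3}, the cells which are not $\eps$-frozen contribute $O_P(V_NN^{(k-\eps)(1/s-\beta_c)+o(1)})$ to $Z_N$. This is $o_P(Z_N)$ for $s$ close to $1/\beta$, which proves \eqref{eq:b1}.

On the set $\{\|\Delta_\theta\|_N\le M\}$, Lemma \ref{lem:fluct}(ii) allows Step 1 to be run with some $s\in(1/\beta,1/\beta_c)$. The contribution of this set is then bounded by the right-hand side of \eqref{eq:upper}, which is $o_P(Z_N)$ for such $s$. As $M$ is arbitrary, \eqref{eq:b2} follows from \eqref{eq:excess}.

For small $h>0$, \eqref{eq:free} and \eqref{eq:mgf} give $E_{\hat\rho}e^{\pm hH}=N^{\mp2k\sigma^2h+o_P(1)}$. Markov's inequality yields \eqref{eq:b3}.

\emph{Step 4: the $H_\infty$ error.}
Suppose that $|\theta|\le R$ and $\|\Delta_\theta\|_\infty<N^{-\eps}$. Put $\gamma=2N^{-1+\eps}$ and $\tilde\theta=((1-\gamma)F,K,C)$. By the last bound of Lemma \ref{lem:norms},
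\begin{align*}
 \|G_\theta-G_{\tilde\theta}\|_2^2
 &\lesssim\sum_j\big(N^{-2\eps}j^{-2}+|G_{0,j}|^2\big)\min(1,j\gamma)^2\\
 &\lesssim N^{-2\eps}\gamma+\gamma^2\lesssim N^{-1-\eps}.
\end{align*}
On the event of Lemma \ref{lem:fluct}(iii) we therefore have $[\Delta_\theta-\Delta_{\tilde\theta}]\le1$. By \eqref{eq:perturb} and \eqref{eq:H}, both with $\eta/2$ in place of $\eta$,
\[
 -H(\theta)\le W_\eta(\Delta_{\tilde\theta})+O_P(1),
\]
uniformly in such $\theta$. All margins of $\tilde\theta$ are at least $\gamma$, so its cell is not $\eps$-frozen.

By Lemma \ref{lem:fluct}(i), $\max_{\cC\in\mathfrak C}X_\cC\le\kappa^{-1}\ln\#\mathfrak C+O_P(1)$ for any family $\mathfrak C$. Taking $J$ large and using \eqref{eq:irregular}, we see that with probability tending to one $W_\eta\le0$ on all irregular cells. For the regular cells we use \eqref{eq:count3} with $u=0$, and we take $\kappa$ close to $1/(2\sigma^2)$. It follows that, with probability tending to one, all such $\theta$ satisfy $-H(\theta)\le\sigma^2(2k-\eps)\ln N$. By \eqref{eq:b3}, applied with a smaller tolerance, $\theta_N$ is not among them. This proves \eqref{eq:b4}.
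\end{proof}

\subsection{Discussion of the transition}

\paragraph{Sampling versus prediction error minimization}
The mode of $\hat\rho$ minimizes $\lambda\hat\cL_N-\ln\pi$. As the minimum need not be attained, let $\theta_N^*$ be any estimator with $\hat\rho(\theta_N^*)\ge\frac12\sup\hat\rho$.

\begin{Theorem}\label{thm:mode}
Let Assumptions \ref{ass:data} and \ref{ass:prior} hold, with $k\ge1$. If $\beta<2\alpha$, the quantities \eqref{eq:tight} are $O_P(1)$ at $\theta_N^*$. If $\beta>2\alpha$, then for all $\eps,M>0$ the statements \eqref{eq:b1}--\eqref{eq:b4} hold at $\theta_N^*$ with probability tending to one.
\end{Theorem}
\begin{proof}
Put $Z_N^*=\sup e^{-bH}\pi$. On a cell, $\Xi^\alpha\pi\lesssim g^{2\alpha}$. Hence \eqref{eq:master} holds with $q=\alpha$, with the integral replaced by the supremum of the integrand, and with $(V_N,\beta_c)$ replaced by $(1,2\alpha)$. The restriction $s\le1$ is not needed, because the $s$th power of a maximum never exceeds the sum of the $s$th powers.

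For the lower bounds, evaluation at $\theta_0\oplus(0,0,0)$ gives $Z_N^*\gtrsim1$. Evaluation at a point of the set $B$ of Lemma \ref{lem:lower}(ii) at which $H$ is at most its average gives $Z_N^*\gtrsim N^{k\beta(1-3\eps)-2k\alpha(1-\eps)}$, with probability tending to one.

Finally, $f(\theta_N^*)\le2\sup(fe^{-bH}\pi)/Z_N^*$ for every $f\ge0$. With this inequality in place of posterior expectations, and $q=\alpha$, Steps 2--4 apply unchanged.
\end{proof}

If $\e(t)$ has covariance $\sigma^2I$, then $\beta=1$ corresponds to the Bayesian posterior for the Gaussian prediction error likelihood. Since $\beta_c\ge3$, this posterior is never frozen. Its mode is frozen whenever $k\ge1$ and $\alpha<\frac12$.

\paragraph{Choosing the order}
For each $0\le n\le\bar n$, where $\bar n\ge r+2$, take a prior with bounded support. Assume that for $n\ge r$ these priors satisfy Assumption \ref{ass:prior} with a common $\alpha$. Let $\hat n$ be the order for which the minimal objective \eqref{eq:objective} is least.

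\begin{Corollary}\label{cor:order}
If $\beta<\beta_c+p$, then $\bP(\hat n=r)\to1$. If $\beta>\beta_c+p$, then $\bP\big(\hat n=r+2\lfloor(\bar n-r)/2\rfloor\big)\to1$.
\end{Corollary}
\begin{proof}
For $n<r$, compactness gives $\|\Delta_\theta\|_N\gtrsim\sqrt N$ on the whole support. The proof of Lemma \ref{lem:fluct} does not use $n\ge r$. Taking $J$ large in that lemma and using \eqref{eq:H}, we find that $Z_N$ is smaller than any power of $N$, in probability. For $n=r+d$, by \eqref{eq:free}, $-\ln Z_N/\ln N$ tends in probability to
\[
 \tfrac12r(p+m)+\tfrac12dp-\lfloor d/2\rfloor(\beta-\beta_c)_+ .
\]
The unique minimizer is $d=0$ in the first case, and the largest admissible even $d$ in the second.
\end{proof}

\paragraph{Stability of the generating system}
In \cite{Source} one has $m=p$, and $F+KC$ is required to be stable as well. All the results above remain true if the prior is restricted to such models. Restriction only improves the upper bounds. The sets used for the lower bounds, which are constructed in the proof of Lemma \ref{lem:lower}, satisfy $\sup\|\Delta_\theta\|_\infty\to0$. Since $I-G_0$ has a bounded inverse on $|z|\ge1$ and
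\[
 \det(zI-F-KC)=\det(zI-F)\det(I-G_\theta(z)),
\]
these sets satisfy the restriction for large $N$.

\section{Illustrative Example}
\label{sect:example}
Consider the second order scalar process of \cite[Section IV]{Source}. Its innovation form, as given there, has the predictor
\[
 F_0=\begin{bmatrix}-0.5&1\\-0.12&0.5\end{bmatrix},\quad
 K_0=\begin{bmatrix}1\\0.12\end{bmatrix},\quad
 C_0=\begin{bmatrix}1&0\end{bmatrix}.
\]
This realization is minimal, with poles $\pm\sqrt{0.13}$, so $m=p=1$ and $r=2$. We fit models of order $n=4$ with a uniform prior on the stable part of a large ball. Then $k=1$, $V_N=N^{-3}\ln^2N$ and $\beta_c=3$, and in probability
\[
 -\ln Z_N/\ln N\longrightarrow\min(3,\,6-\beta).
\]

For $\lambda=N/\sigma^2$, a draw from the Gibbs posterior recovers the frequency response of the predictor uniformly, with error $O_P(N^{-1/2})$. For $\lambda=2N/\sigma^2$, a draw has a pair of poles within $N^{-1+o(1)}$ of the unit circle, and its uniform error eventually exceeds $N^{-\eps}$ for every $\eps>0$. This happens although the true poles have modulus about $0.36$. Unregularized prediction error minimization has the same defect.

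For order $2$ the limit above equals $2$, so order $4$ is preferred once $\beta>4$. If the prior is multiplied by $\prod_i\mu_i$, the thresholds for the mode, the draw and the order move from $0,3,4$ to $2,5,6$.

\section{Conclusions and future work}
\label{sect:concl}
We have located the values of $\lambda$ at which sampling from the Gibbs posterior, maximizing it, and using it to select the order break down. Up to the scale $\sigma^2$, they depend only on the number of outputs and on the decay of the prior at the stability boundary.

Several questions remain open. At $\beta=\beta_c$ we prove only \eqref{eq:free}. In the frozen phase we do not determine how fast $N(\cL-\cL_*)$ diverges, or whether the $H_\infty$ error tends to zero at all. Our constants depend on the system and are not explicit. It would also be of interest to treat non-Gaussian noise, and to know whether nonlinear recurrent networks freeze near the boundary of their stability region.

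\appendices
\section{Proofs}
We use three standard facts. Let $\|\cdot\|_{\psi_1}$ be the sub-exponential Orlicz norm. First, a polynomial of degree two in Gaussian variables, or an $L^2$ limit of such polynomials, satisfies $\|\cdot\|_{\psi_1}\lesssim\|\cdot\|_{L^2}$ \cite[Chapters 5 and 6]{Janson}. Second, the $\psi_1$ norm of a maximum of $L$ variables is at most a constant times $\ln(1+L)$ times the largest of their norms \cite[Lemma 2.2.2]{VW}. Third, if $T$ is block lower triangular with diagonal blocks $T_i$, not necessarily square, then
\begin{equation}\label{eq:det}
 \det(I+TT^T)\ge\prod_i\det(I+T_iT_i^T).
\end{equation}
Indeed, $I+TT^T$ is the covariance of $T\xi+\xi'$ for independent standard Gaussian vectors $\xi,\xi'$. The conditional covariance of its $i$th block, given the earlier blocks, is at least $I+T_iT_i^T$.

\begin{proof}[Proof of Lemma \ref{lem:norms}]
Let $L\ge1$ be an integer. By the Cayley--Hamilton theorem for the $L$th power of the state matrix,
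\[
 P(z)=\Delta(z)\prod_i(1-a_i^Lz^{-L})
\]
is a polynomial in $z^{-1}$ of degree at most $dL$. Hence $\|P\|_2^2\le4^d\sum_{j\le dL}|\Delta_j|^2$. On the unit circle, $|\Delta|\le|P|\prod_i(1-|a_i|^L)^{-1}$. Also $1-|a_i|^L\gtrsim\min(1,L\mu_i)$.

Apply this with $L=\lfloor\tau N/d\rfloor$ to the damped filter, whose coefficients are $(1-1/N)^{j-1}\Delta_j$ and whose poles are $(1-1/N)a_i$. This gives the upper bound in the first claim, and the lower bound is immediate. Applying it to $\Delta$ with $L=\lfloor N/d\rfloor$ and with $L=1$ gives the second and third claims.

The real and imaginary parts of each entry of $\Delta(e^{\mathrm i\omega})$ are trigonometric rational functions of bounded degree, so they have boundedly many intervals of monotonicity. Their total variation is thus $O(\|\Delta\|_\infty)$. Integration by parts in the formula for the Fourier coefficients gives the last claim.
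\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:mass}]
We may replace $\varphi$ by $1$. Steps 1--3 treat the case $G_0=0$, for any order $d$ and any radius $R$. In this case the claimed bound is $(N^{-p/2}\ell_N)^dg^{\beta_c}$. Steps 4 and 5 reduce the general case to this one.

\emph{Step 1: Schur coordinates.}
Let $\tilde F=(1-1/N)F$. Let $P$ be the stationary covariance of $\x(t+1)=\tilde F\x(t)+K\bv(t)$, where $\bv$ is standard Gaussian white noise. Then $\|G_\theta\|_N^2=N\tr CPC^T$. For $|C|\le R$,
\[
 (1+\|G_\theta\|_N)^{-J_0}\lesssim\big(1+\tr C(I+NP)C^T\big)^{-J_0/2}.
\]
For $J_0>dp$, the integral of the right-hand side over all $C$ is a constant times $\det(I+NP)^{-p/2}$.

We use $\tilde F$ as the variable of integration. It is orthogonally similar to a block lower triangular matrix whose diagonal blocks $A_i$ are scalars or $2\times2$ matrices with non-real eigenvalues. Let $R_i=\prod|a-a'|$, where $a$ runs over the eigenvalues of $A_i$ and $a'$ over those of the earlier blocks. We use the Jacobian of the real Schur decomposition \cite{Edelman} in the following form. The integral of a function of $(\tilde F,K)$ which is invariant under orthogonal changes of basis is a finite sum, over the patterns of block sizes, of constants times its integral over block triangular $\tilde F$ and over $K$, with weight $\prod_iR_i$.

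In these coordinates, let $P_i$ be the conditional covariance of the $i$th block of $\x(t)$ given the earlier blocks. By \eqref{eq:det}, applied to a block Cholesky factor of $NP$,
\[
 \det(I+NP)\ge\prod_i\det(I+NP_i).
\]
Both $P_i$ and $R_i$ depend only on the first $i$ block rows of $(\tilde F,K)$. We therefore integrate over the block rows starting from the last. It suffices to bound each integral uniformly in the earlier rows.

\emph{Step 2: one block row.}
Let $(F',K')$ be the system formed by the earlier rows, with state $\x'$ and covariance $P'$. Outside a null set, $P'$ is invertible. Write the current row as
\[
 \x_i(t+1)=A_i\x_i(t)+E\x'(t)+K_i\bv(t).
\]
We use a lossless completion, cf.\ \cite{Hanzon}. The matrix $(P'^{-1/2}F'P'^{1/2},\,P'^{-1/2}K')$ has orthonormal rows. Complete it to an orthogonal matrix $O$, and put
\[
 \Omega=\begin{bmatrix}F'&K'\\C'&D'\end{bmatrix}
 =\begin{bmatrix}P'^{1/2}&0\\0&I\end{bmatrix}O\begin{bmatrix}P'^{-1/2}&0\\0&I\end{bmatrix}.
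\]
Then $\bv'(t)=C'\x'(t)+D'\bv(t)$ has identity covariance and is independent of $\x'(t+1)$ and of the future of $\bv$. So $\bv'$ is standard white noise, and $\x'(t)$ is independent of $\{\bv'(s)\}_{s<t}$.

Change variables from $(E,K_i)$ to $(Y,U)$ by
\[
 (E,K_i)=(Y,U)\,\Omega-A_i(Y,0).
\]
Let $\Pi=\operatorname{diag}(I,0)$. Triangularizing $A_i$ over $\mathbb C$ shows that the Jacobian is the product, over the eigenvalues $a$ of $A_i$, of
\[
 |\det(\Omega-a\Pi)|=|\det(I-aO^T\Pi)|=|\det(I-aF')| .
\]
It is thus nonzero and bounded. The process $\tilde\x=\x_i-Y\x'$ satisfies $\tilde\x(t+1)=A_i\tilde\x(t)+U\bv'(t)$. Hence $\tilde\x(t)$ is independent of $\x'(t)$, and
\begin{equation}\label{eq:lyap}
 P_i=A_iP_iA_i^T+UU^T .
\end{equation}

For fixed $A_i$, let $\nu$ be the image of the measure $R_i\,dE\,dK_i$ on $\{|E|,|K_i|\le R\}$ under the map to $U$. Its total mass is bounded. For fixed $U$, the map $Y\mapsto E=YF'-A_iY+UC'$ has Jacobian $R_i$, so the constraint $|E|\le R$ confines $Y$ to a set of volume $O(1/R_i)$. This cancels the weight $R_i$. Thus $\nu$ has \emph{bounded mass and bounded density}, uniformly in $A_i$ and in the earlier rows.

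\emph{Step 3: integration over a block.}
Let $\chi\ge0$ be a function of $U$ with $\nu(\chi\le\tau)\le L\min(1,\tau^m)$ for all $\tau>0$. Summing over dyadic values of $\chi$ gives
\begin{equation}\label{eq:dyadic}
 \int(1+\chi/\tau)^{-p}d\nu\lesssim L\tau^p\ell_N\qquad(N^{-2}\lesssim\tau\le1).
\end{equation}
Let $a$ be an eigenvalue of $A_i$, and let $\gamma$ and $\mu$ be the depth and margin of the corresponding pole of $F$. Then $1-|a|^2\asymp\gamma$.

If $A_i$ is a scalar, then $P_i\asymp|U|^2/\gamma$. By \eqref{eq:dyadic} with $\chi=|U|$,
\[
 \int(1+NP_i)^{-p/2}d\nu\lesssim(\gamma/N)^{p/2}\ell_N .
\]
The integral of $\mu^\alpha(1+1/(N\mu))^q$ over a real box is $O(\gamma^{1+\alpha})$. The block therefore contributes $O(N^{-p/2}\ell_N\gamma^{\beta_c/2})$.

Let now $A_i$ be $2\times2$, with $y=\operatorname{Im}a>0$. A real similarity of determinant $\pm1$ turns $A_i$ into multiplication by $a$ on $\mathbb C=\reals^2$. It preserves $\det P_i$ and Lebesgue measure in $U$. Let $u_1,u_2$ be the rows of the transformed $U$, and put $u=u_1+\mathrm iu_2$. Solving \eqref{eq:lyap} gives
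\[
 4\det P_i=\frac{|u|^4}{(1-|a|^2)^2}-\frac{|uu^T|^2}{|1-a^2|^2}.
\]
We have $|1-a^2|^2=(1-|a|^2)^2+4y^2\le4$ and $|u|^4-|uu^T|^2=4\det UU^T$. So $\chi=(1-|a|^2)\sqrt{\det P_i}$ satisfies
\[
 \chi^2\ge\det UU^T,\qquad \chi\ge y|u|^2/2 .
\]
Suppose that $\chi\le\tau$ and, by symmetry of these two inequalities, that $|u_2|\le|u_1|$. Then $|u_1|^2\le2\tau/y$, and the component of $u_2$ orthogonal to $u_1$ has length at most $\tau/|u_1|$. The volume of $\{\chi\le\tau\}$ is thus at most a constant times
\[
 \int_{|u_1|^2\le2\tau/y}|u_1|\,(\tau/|u_1|)^{m-1}du_1\lesssim\tau^m/y .
\]
Also $\det(I+NP_i)\ge1+c(N\chi/\gamma)^2$. By \eqref{eq:dyadic} with $L\asymp1/y$,
\[
 \int\det(I+NP_i)^{-p/2}d\nu\lesssim y^{-1}(\gamma/N)^p\ell_N .
\]
In the original basis write $A_i=\left[\begin{smallmatrix}x+s_1&s_2+s_3\\s_2-s_3&x-s_1\end{smallmatrix}\right]$, so that $a=x+\mathrm iy$ and $y^2=s_3^2-s_1^2-s_2^2$. Then $|ds_3|\le y\,dy/\sqrt{s_1^2+s_2^2}$. Integrating out $s_1,s_2$, we see that Lebesgue measure on $\{|A_i|\le R\}$ induces a density $O(y)$ for $a$. This cancels the factor $y^{-1}$. Since $2\alpha-2q>-1$, the integral of $\mu^{2\alpha}(1+1/(N\mu))^{2q}$ over a non-real box is $O(\gamma^{2+2\alpha})$. The block therefore contributes $O(N^{-p}\ell_N\gamma^{\beta_c})$.

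Multiplying over the blocks, and summing over the boundedly many ways to assign the boxes to them, proves the case $G_0=0$.

\emph{Step 4: local coordinates.}
The set of triples with $|\theta|\le R$ and spectral radius at most one is compact. So it suffices to prove the bound for the part of $\cC$ in a fixed neighborhood of each point $\theta^*$ of this set. If $G_{\theta^*}\ne G_0$, then $\|\Delta_\theta\|_N\gtrsim\sqrt N$ near $\theta^*$. The weight $\Xi^q\prod\mu_i^\alpha$ has bounded integral, by the Schur coordinates and the integrals over boxes used above. Since $V_Ng^{\beta_c}\ge N^{-O(1)}$, a large $J_0$ settles this case.

Let $G_{\theta^*}=G_0$. In a Kalman decomposition, $\theta^*$ has the form
\[
 \left(\begin{bmatrix}*&*&*\\0&F_0&*\\0&0&*\end{bmatrix},\
 \begin{bmatrix}*\\K_0\\0\end{bmatrix},\
 \begin{bmatrix}0&C_0&*\end{bmatrix}\right).
\]
Apply the similarity $\operatorname{diag}(sI,I,s^{-1}I)$ and let $s\to0$. This shows that $\theta^*$ is similar to points arbitrarily close to
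\[
 \theta^{**}=\theta_0\oplus(F_2^*,0,0)\oplus(F_3^*,0,0),
\]
where $F_2^*$ is stable and the spectrum of $F_3^*$ lies on the unit circle. A fixed similarity preserves $\Delta_\theta$ and the poles, and has constant Jacobian. It is therefore enough to treat some neighborhood of $\theta^{**}$. There we construct an explicit slice for the action of similarities, in the spirit of \cite{Luna}.

Let $\mathcal E$ be a complement of the tangent space to the similarity orbit of $\theta_0$. By minimality the orbit has dimension $r^2$, so $\dim\mathcal E=r(p+m)$. The derivative $\dot\theta\mapsto\dot G$ of the transfer function at $\theta_0$ is injective on $\mathcal E$. Indeed, let $\mathcal O,\mathcal R$ be the observability and reachability matrices. If $\dot G=0$, then $\dot{\mathcal O}\mathcal R+\mathcal O\dot{\mathcal R}=0$, so $\dot{\mathcal R}=X\mathcal R$ and $\dot{\mathcal O}=-\mathcal OX$ for some $X$. Differentiating $\mathcal OF\mathcal R$ gives $\dot F=XF_0-F_0X$, so $\dot\theta$ is tangent to the orbit.

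By pole placement, choose $L_c,L_o$ such that $F_0-K_0L_c$ and $F_0-L_oC_0$ have all their eigenvalues \emph{outside} the closed unit disc. For triples $\theta_i=(F_i,K_i,C_i)$, $i=1,2,3$, with $\theta_1\in\theta_0+\mathcal E$, put
\[
 \theta_{12}=\left(\begin{bmatrix}F_1&L_oC_2\\K_2L_c&F_2\end{bmatrix},\
 \begin{bmatrix}K_1\\K_2\end{bmatrix},\
 \begin{bmatrix}C_1&C_2\end{bmatrix}\right).
\]
Let $\theta$ be obtained from $\theta_{12}\oplus\theta_3$ by the similarity $I+X$, where $X$ is a $3\times3$ block matrix with $X_{22}=0$ and $X_{33}=0$. We claim that $(X,\theta_1,\theta_2,\theta_3)$ are smooth coordinates near $\theta^{**}$.

The dimensions agree, so consider a vector in the kernel of the derivative. The blocks $X_{3i},X_{i3}$ solve homogeneous Sylvester equations with disjoint spectra, so they vanish. Next,
\[
 X_{21}F_0-F_2^*X_{21}+\dot K_2L_c=0,\qquad X_{21}K_0+\dot K_2=0 .
\]
Hence $X_{21}(F_0-K_0L_c)=F_2^*X_{21}$, and $X_{21}=0$. Dually, $(F_0-L_oC_0)X_{12}=X_{12}F_2^*$, and $X_{12}=0$. The choice of $\mathcal E$ gives $X_{11}=0$ and $\dot\theta_1=0$. Then $\dot\theta_2$ and $\dot\theta_3$ vanish too, which proves the claim.

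\emph{Step 5: splitting the error.}
In this step $G_1,G_2,G_3,G_{12}$ denote the transfer functions of $\theta_1,\theta_2,\theta_3,\theta_{12}$, and $\Phi_i=(zI-F_i)^{-1}$. Eliminating the states gives
\begin{multline*}
 G_{12}=G_1+(I+C_1\Phi_1L_o)(I-G_2L_c\Phi_1L_o)^{-1}\\
 \times G_2\,(I+L_c\Phi_1K_1).
\end{multline*}
As $\theta\to\theta^{**}$ we have $\|G_2\|_\infty\to0$. So, in the norm $\|\cdot\|_2$,
\[
 G_{12}-G_0=\dot G+M_oG_2M_c+o\big(|\theta_1-\theta_0|+\|G_2\|_2\big).
\]
Here $M_o=I+C_0\Phi_0L_o$ and $M_c=I+L_c\Phi_0K_0$, and with $(\dot F,\dot K,\dot C)=\theta_1-\theta_0$,
\[
 \dot G=\dot C\Phi_0K_0+C_0\Phi_0\dot K+C_0\Phi_0\dot F\Phi_0K_0 .
\]
The functions
\begin{align*}
 M_o^{-1}C_0\Phi_0&=C_0(zI-F_0+L_oC_0)^{-1},\\
 \Phi_0K_0M_c^{-1}&=(zI-F_0+K_0L_c)^{-1}K_0
\end{align*}
are analytic on the closed unit disc. The same then holds for $M_o^{-1}$, $M_c^{-1}$ and $M_o^{-1}\dot GM_c^{-1}$. The last function is therefore orthogonal to $G_2$ in $L^2$ of the circle. Since $M_o,M_c$ and their inverses are bounded on the circle, near $\theta^{**}$ we get
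\[
 \|G_{12}-G_0\|_2\gtrsim|\theta_1-\theta_0|+\|G_2\|_2 .
\]

The poles of $\theta_{12}\oplus\theta_0$ stay away from those of $\theta_3$. By B\'ezout's identity there is a polynomial of bounded degree and with bounded coefficients which is $1$ modulo the characteristic polynomial of $\theta_{12}\oplus\theta_0$ and $0$ modulo that of $\theta_3$. Evaluate it at the shift $(\Delta_j)\mapsto(\Delta_{j+1})$. The resulting operator is bounded for $\|\cdot\|_N$, uniformly in $N$, and it maps $\Delta_\theta=G_{12}-G_0+G_3$ to $G_{12}-G_0$. Together with Lemma \ref{lem:norms} and the triangle inequality, this gives
\[
 \|\Delta_\theta\|_N\gtrsim\sqrt N|\theta_1-\theta_0|+\|G_2\|_N+\|G_3\|_N .
\]

For large $J_0$, the integral is now bounded by a constant times a product of three integrals. The one over $\theta_1$ is $O(N^{-r(p+m)/2})$. The other two are covered by Steps 1--3, with orders adding up to $n-r$. The poles of $\theta_{12}$ and of $\theta_2$ lie in boundedly many boxes of depth $\asymp1$, and the boxes of the poles of $\theta_3$ are among those prescribed by $\cC$. The product is thus
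\[
 O\big(N^{-r(p+m)/2}(N^{-p/2}\ell_N)^{n-r}g^{\beta_c}\big)=O(V_Ng^{\beta_c}).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:fluct}]
Blockwise small-ball estimates and offset martingale bounds are used for system identification in \cite{Simchowitz,Ziemann}. We need versions which keep the exact constant $1/(2\sigma^2)$ and are uniform up to the unit circle.

\emph{Step 1: a fixed model.}
Let $\Delta=\Delta_\theta$, and fix $c>0$ and an integer $J'\ge1$. Let $T$ be the block Toeplitz matrix which maps $(\w(0),\dots,\w(N-1))$ to $((\Delta\w)(t))_{t=1}^N$. The covariance of the former vector is bounded below by a constant times $I$. Hence
\[
 \bE e^{-cQ}\le\det(I+c'TT^T)^{-1/2}
\]
for some $c'>0$. Cut the time axis into $J'$ intervals of length at least $\lfloor N/J'\rfloor$. By Lemma \ref{lem:norms}, each diagonal block of $T$ satisfies $|T_i|^2\gtrsim\|\Delta\|_N^2$. By \eqref{eq:det} and the inequality $\det(I+c'T_iT_i^T)\ge1+c'|T_i|^2$,
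\[
 \bE e^{-cQ}\lesssim(1+\|\Delta\|_N)^{-J'} .
\]

Conditioning successively on the past gives, for real $h$,
\begin{equation}\label{eq:martingale}
 \bE\exp\big(hS-h^2\sigma^2Q/2\big)\le1 .
\end{equation}
Let $\kappa<\kappa'<1/(2\sigma^2)$. For small $\eta$ there is $u>1$ with $2u\kappa'\sigma^2<1-2\eta$. Then
\[
 \kappa'W_{2\eta}=\big(2\kappa'S-2u\kappa'^2\sigma^2Q\big)-cQ
\]
with $c>0$. Apply H\"older's inequality with exponent $u$ on the first term, and use \eqref{eq:martingale} with $h=2u\kappa'$. For every $J'$ we obtain
\begin{equation}\label{eq:pointwise}
 \bE e^{\kappa'W_{2\eta}(\Delta)}\lesssim(1+\|\Delta\|_N)^{-J'} .
\end{equation}

Suppose now that $\|\Delta\|_N\le M$. The Gaussian quadratic form $U=(2S-Q)/(2\sigma^2)$ can be written as $\frac12\sum_ix_i\zeta_i^2$, with independent standard normal $\zeta_i$. By \eqref{eq:martingale}, $\bE e^U\le1$. So all $x_i<1$ and $-\sum_i\ln(1-x_i)\le0$. Moreover, $-\sum_ix_i=\bE Q/\sigma^2$ is nonnegative and $O(M^2)$. With $\psi(x)=-\ln(1-x)-x\ge0$, we get $\sum_i\psi(x_i)\lesssim M^2$.

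Hence the $x_i$ lie in a compact subset of $(-\infty,1)$ determined by $M$. For some $h>1$ we have $\psi(hx)\lesssim\psi(x)$ on this set. Therefore
\[
 2\ln\bE e^{hU}=\sum_i\big(\psi(hx_i)+hx_i\big)\le O(1).
\]
Also $\bE e^{cQ}\lesssim1$ for small $c$, because $\bE Q\lesssim M^2$. By H\"older's inequality, on $\{\|\Delta\|_N\le M\}$ the bound \eqref{eq:pointwise} holds with some $\kappa'>1/(2\sigma^2)$ and all small $\eta$. For part (ii) we take any $\kappa$ between $1/(2\sigma^2)$ and this $\kappa'$.

\emph{Step 2: nets.}
Consider the filters with a realization of fixed dimension whose poles $a_i$ lie in prescribed boxes, of depths $\gamma_i$. Put $\tilde a_i=(1-1/N)a_i$, so that $1-|\tilde a_i|\asymp\gamma_i$. Each entry of the damped filter is a linear combination of the orthonormal Takenaka--Malmquist functions \cite{Ninness}
\[
 \frac{\sqrt{1-|\tilde a_i|^2}}{z-\tilde a_i}\prod_{l<i}\frac{1-\overline{\tilde a_l}\,z}{z-\tilde a_l}.
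\]
If each $a_i$ moves within its box by at most $u\gamma_i$, then on the unit circle each factor changes by a relative amount $O(u)$. Discretize the poles and the coefficients. It follows that, for $u\le L$, any set of such filters with $\|\Delta\|_N\le L$ contains a $u$-net for $\|\cdot\|_N$ with $O((L/u)^D)$ elements. Here $D$ and the constants do not depend on the boxes.

For any filter, $\bE S^2\le\sigma^2\bE Q\lesssim\|\Delta\|_N^2$, and so $\|[\Delta]\|_{\psi_1}\lesssim\|\Delta\|_N$. Chain through nets of mesh $u2^{-l}$, $l\ge0$, and use the maximal inequality at each level. If $\Delta^u$ denotes the nearest point of the $u$-net, we obtain
\begin{equation}\label{eq:chain}
 \Big\|\sup_\Delta\,[\Delta-\Delta^u]\Big\|_{\psi_1}\lesssim u\ln(2L/u).
\end{equation}
Taking $u=L=1$ shows that the supremum of $[\Delta]$ over $\|\Delta\|_N\le1$ has bounded $\psi_1$ norm. A union bound over the $N^{O(1)}$ choices of boxes, together with homogeneity, proves (iii).

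\emph{Step 3: peeling.}
Let $x\ge1$. For $l\ge0$, consider the filters $\Delta_\theta$, $\theta\in\cC$, with $2^l\le1+\|\Delta_\theta\|_N<2^{l+1}$. Take a net of them with mesh $u=(2^lx)^{-4}$. It has $O((2^lx)^{5D})$ points. By \eqref{eq:chain}, the probability that $[\Delta-\Delta^u]>1$ for one of these filters is at most $2\exp(-c4^lx^2)$. Outside this event, we use \eqref{eq:perturb} to pass to the net, and there we use \eqref{eq:pointwise} and Markov's inequality. This gives
\begin{align*}
 \bP(X_\cC>x)&\lesssim\sum_{l\ge0}\Big(e^{-c4^lx^2}+(2^lx)^{5D}2^{l(\kappa'J-J')}e^{-\kappa'x}\Big)\\
 &\lesssim x^{5D}e^{-\kappa'x}
\end{align*}
for $J'$ large. Since $\kappa<\kappa'$, part (i) follows. The same argument, with nets inside $\{\|\Delta_\theta\|_N\le M\}$, proves (ii).
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:lower}]
Consider a point $\theta_0\oplus\bigoplus_i(A_i^*,0,0)$ of order $n$. Let each $A_i^*$ be a scalar in $(-1,1)$ or a plane rotation by an angle in $(0,\pi)$, and let the spectra of $F_0$ and of the $A_i^*$ be pairwise disjoint. The computation made for the blocks $X_{3i},X_{i3},X_{11}$ in Step 4 of the proof of Lemma \ref{lem:mass} gives coordinates near this point. In them, a triple is obtained from $\theta_1\oplus\bigoplus_i\vartheta_i$, with $\theta_1\in\theta_0+\mathcal E$, by a similarity $I+X$, where the diagonal blocks of $X$ other than the first vanish. By Assumption \ref{ass:prior}, the prior density of stable triples in these coordinates is $\gtrsim\prod\mu^\alpha$, the product being over all poles. Below, $X$ ranges over a fixed small ball.

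\emph{Part (i).}
Take $n-r$ scalar blocks $\vartheta_i=(a_i,K_i,C_i)$. For small $\tau$, require $|\theta_1-\theta_0|\le\tau$, and for each scalar block
\[
 |a_i-A_i^*|,\ |K_i|,\ |C_i|\le c,\qquad |K_i||C_i|\le\tau .
\]
Then $\|\Delta_\theta\|_\infty\lesssim\tau$. The condition on $\theta_1$ gives volume $\asymp\tau^{r(p+m)}$. Each scalar block gives volume $\gtrsim\tau^p\int_{\tau/c}^cs^{m-p-1}ds$. Taking $\tau$ to be a small multiple of $N^{-1/2}$ proves (i).

\emph{Part (ii), Step 1: resonant filters.}
Take $k$ rotations, and one scalar block if $n-r$ is odd. Let $I_1,\dots,I_k\subset(0,\pi)$ be small disjoint closed intervals around the rotation angles. Put $x=\sqrt{2(1-2\eps)\ln N}$.

Let $v$ be a unit eigenvector of $\bE[\e(t)\e(t)^T]$ for the eigenvalue $\sigma^2$. Then $\xi(t)=v^T\e(t)/\sigma$ is standard white noise. It can be written as $\xi(t)=\sum_{l\ge0}h_l\w(t-l)$ with exponentially decaying rows $h_l$. So $h(z)=\sum_lh_lz^{-l}$ is bounded near the unit circle. For $\omega\in\bigcup I_i$, put $a=(1-\gamma)e^{\mathrm i\omega}$ and $s^2=\sum_{j\ge1}(\re a^j)^2\asymp1/\gamma$, and define
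\begin{gather*}
 c_j=\re a^j/s,\qquad \zeta_\omega(t)=\sum_{j\ge1}c_j\xi(t-j),\\
 \Delta^\omega_j=\frac{\sigma x}{s\sqrt N}\,v\re\big(a^jh(a)\big),\quad
 Y_\omega=\frac1{\sqrt N}\sum_{t=1}^N\xi(t)\zeta_\omega(t).
\end{gather*}
Both $\zeta_\omega(t)$ and $Y_\omega$ have variance one. The coefficient of $\w(t-j)$ in $s\zeta_\omega(t)$ is $\re\sum_{l<j}a^{j-l}h_l$. It differs from $\re(a^jh(a))$ by a term which decays exponentially in $j$, uniformly in $N$ and $\omega$. Hence
\[
 (\Delta^\omega\w)(t)=\frac{\sigma x}{\sqrt N}\,v\,\big(\zeta_\omega(t)+\zeta'_\omega(t)\big),
\]
where $\zeta'_\omega(t)$ depends on the past and $\bE\zeta'_\omega(t)^2\lesssim\gamma+(1-\gamma)^{2t}$.

For $\boldsymbol\omega\in\prod_iI_i$ let $\Delta^{\boldsymbol\omega}=\sum_i\Delta^{\omega_i}$. Summing geometric series gives $\bE[\zeta_{\omega_i}(t)\zeta_{\omega_l}(t)]=O(\gamma)$ for $i\ne l$. Both $\gamma$ and $1/(N\gamma)$ are negative powers of $N$. It follows that, uniformly in $\boldsymbol\omega$,
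\begin{gather*}
 \Big\|S(\Delta^{\boldsymbol\omega})-\sigma^2x\sum_iY_{\omega_i}\Big\|_{L^2}=o(1),\\
 \bE Q(\Delta^{\boldsymbol\omega})=k\sigma^2x^2+o(1).
\end{gather*}
Moreover, $\|\Delta^{\boldsymbol\omega}\|_\infty\lesssim x/\sqrt{N\gamma}$. The variable $Q$ is the squared norm of a Gaussian vector whose covariance has operator norm $O(\|\Delta^{\boldsymbol\omega}\|_\infty^2)$. So $\operatorname{Var}Q\lesssim\|\Delta^{\boldsymbol\omega}\|_\infty^2\bE Q=o(1)$.

\emph{Step 2: many independent frequencies.}
In $Y_\omega$, drop the terms with $j\ge N/2$, and replace $\xi(t-j)$ by $\xi(t-j+N)$ when $t\le j$. The mean square error is $O(N^{-1}\sum_jjc_j^2)=O(1/(N\gamma))$. The result is a combination of circular autocovariances, so it can be expressed through the periodogram
\[
 \mathcal I_l=\frac1N\Big|\sum_{t=1}^N\xi(t)e^{2\pi\mathrm ilt/N}\Big|^2 .
\]
It has mean zero and equals
\[
 \frac1{\sqrt N}\sum_{1\le j<N/2}c_j\sum_{l=0}^{N-1}\mathcal I_l\cos\frac{2\pi jl}N
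 =\sum_{0\le l\le N/2}b_l(\mathcal I_l-1),
\]
where, by summing geometric series,
\[
 |b_l|\lesssim\frac{\sqrt{\gamma/N}}{\gamma+|\omega-2\pi l/N|}.
\]
The $\mathcal I_l$ with $0\le l\le N/2$ are independent, and those with $0<l<N/2$ are standard exponential. Let $Y'_\omega$ be the part of the sum with $|\omega-2\pi l/N|<\gamma\ln^2N$. Then $\|Y_\omega-Y'_\omega\|_{L^2}\lesssim1/\ln N$. In particular, the retained coefficients satisfy $\sum b_l^2\to1$. Since $x\max|b_l|\lesssim x/\sqrt{N\gamma}\to0$, for every real $u$ we have
\[
 \ln\bE e^{uxY'_\omega}=\sum_l\psi(uxb_l)=(1+o(1))\,u^2x^2/2 ,
\]
with $\psi$ as in the previous proof. Apply the G\"artner--Ellis theorem \cite[Theorem 2.3.6]{DZ} to $Y'_\omega/x$ at speed $x^2$, along an arbitrary sequence of frequencies. It gives, uniformly in $\omega$,
\[
 \bP(Y'_\omega\ge x)=e^{-(1+o(1))x^2/2}=N^{-1+2\eps+o(1)} .
\]
In each $I_i$ take a grid with spacing $2\gamma\ln^2N$. It has $N^{1-\eps-o(1)}$ points, and the corresponding $Y'_\omega$ are independent. So with probability tending to one there is a grid point $\boldsymbol\omega$ with $Y'_{\omega_i}\ge x$ for all $i$.

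\emph{Step 3: the set $B$.}
Near a rotation, a two-dimensional triple has coordinates $a'\in\mathbb C$, $C'\in\mathbb C^p$ and $K'\in\mathbb C^{1\times m}$, together with two real coordinates for the change of basis. Its Markov parameters are $\re(C'a'^{\,j-1}K')$. Let $A=\sigma x/(s\sqrt N)\gtrsim\sqrt{\gamma/N}$ and $\delta=\ln^{-2}N$, and let $c_0>0$ be a small constant. For a grid point $\boldsymbol\omega$, define $B_{\boldsymbol\omega}$ by requiring of the $i$th two-dimensional block, with $\omega=\omega_i$, that
\begin{gather*}
 |a'-a|\le\delta\gamma,\qquad |K'-c_0h(a)|\le\delta,\\
 |C'-Aav/c_0|\le\delta A .
\end{gather*}
On $\theta_1$, and on the scalar block if there is one, impose the conditions of part (i) with $\tau=N^{-1/2}/\ln N$.

On $B_{\boldsymbol\omega}$ we have $\pi(\theta)\gtrsim\gamma^{2k\alpha}$. Each two-dimensional block has volume $\delta^{O(1)}\gamma^2A^{2p}\ge N^{-p-o(1)}\gamma^{p+2}$. Therefore $\pi(B_{\boldsymbol\omega})\ge V_N\gamma^{k\beta_c}N^{-o(1)}$. On this set we also have $\|\Delta_\theta\|_\infty\lesssim\tau+A/\gamma\to0$ and
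\[
 \sqrt N\|\Delta_\theta-\Delta^{\boldsymbol\omega}\|_2\lesssim\delta x+1/\ln N\lesssim1/\ln N .
\]
Replacing $\Delta^{\boldsymbol\omega}$ by $\Delta_\theta$ thus changes $S$ and $Q$ by $O(x/\ln N)=o(1)$ in $L^2$. The transient term in \eqref{eq:H} has $L^2$ norm $O(\|\Delta_\theta\|_2)=o(1)$. Combining this with Steps 1 and 2, we obtain
\[
 \frac1{\pi(B_{\boldsymbol\omega})}\int_{B_{\boldsymbol\omega}}H\pi
 =\sigma^2\sum_{i=1}^k\big(x^2-2xY'_{\omega_i}\big)+\mathbf r_{\boldsymbol\omega}.
\]
Here $\mathbf r_{\boldsymbol\omega}$ is of degree two in Gaussian variables and has $L^2$ norm $o(1)$, uniformly in $\boldsymbol\omega$. There are at most $N^k$ grid points, so $\max|\mathbf r_{\boldsymbol\omega}|=o_P(\ln N)$. At the grid point found in Step 2, the average of $H$ is therefore at most $-k\sigma^2x^2+o_P(\ln N)$. Taking $B=B_{\boldsymbol\omega}$ for this point proves (ii).
\end{proof}
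\end{document}
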